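\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}

\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\hc{h^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\al}{al}

\begin{document}

\title{The Alphabet Threshold for Matrix Recovery from Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We determine how large an alphabet must be for a low-rank matrix to be recoverable from an arbitrary permutation of its entries. For $2\le r=o(n)$, a random $n\times n$ matrix of rank $r$ over $\F_q$ is determined by the multiset of its entries, up to row and column permutations and transposition, once $q\ge (rn)^{1+o(1)}$. It is not determined when $q\le rn/4$. Thus exact recovery is possible even when every symbol is repeated nearly $n/r$ times. Recovery withstands deletions and errors, and over the reals, random integer factors with $O(\log n)$ bits per entry are generic enough.
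\end{abstract}
\begin{IEEEkeywords}
Unlabeled Sensing, Unlabeled Principal Component Analysis, Low-Rank Matrices, Finite Fields, Thresholds
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

Unnikrishnan, Haghighatshoar \& Vetterli \cite{UHV} asked when a linear system can be solved if the order of its right-hand side is unknown, a problem they called \emph{unlabeled sensing}. Yao, Peng \& Tsakiris \cite{YPT} passed from vectors to matrices, and showed that a generic matrix of rank $r$ can be recovered after each column has been shuffled. Tsakiris \cite{Ts} removed the last piece of positional information: a generic real matrix of rank $r$ is determined, up to the obvious symmetries, by the multiset of all its entries. Related theorems recover generic point sets from unordered distances \cite{BK,GTT}.

These results rest on the non-vanishing of many polynomials, and they do not say how much information an entry must carry. For data drawn from an alphabet of size $q$, the Schwartz--Zippel lemma and a union bound over all permutations of an $n\times n$ matrix ask for $q>(n^2)!$. A union bound over all potential minors still asks for $q>n^{2(r+1)^2}$. For unlabeled sensing, the analogous question about the signal-to-noise ratio was studied in \cite{PWC}. For matrices we know of no earlier answer.

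This article gives the answer over finite fields, the standard exact model for low-rank recovery with a finite alphabet \cite{TBD}. The threshold is $q\approx rn$, the order of the number of degrees of freedom. We locate it within a polylogarithmic factor for all ranks from $2$ to $n/\mathrm{polylog}(n)$, and we find its exponent for all $2\le r=o(n)$. In particular, about $\log_2(rn)$ bits per entry are necessary and sufficient.

Near the threshold each symbol occurs about $n/r$ times, so every small matrix can be assembled from the observed entries, and vanishing minors say nothing. A union bound over competing matrices fails too, because a competitor has as much entropy as the true matrix. We compare the true matrix with a chain of smaller and smaller random submatrices of the competitor. At each scale we show that the correlation of the two histograms is carried by few rows and columns. At the last scale this forces the rows and columns of the two matrices to correspond.

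The closest results in spirit concern random jigsaw puzzles, where the threshold number of edge colors is nearly linear in the side length \cite{BFM,NPS,Ma}. There the colors are independent, and the proofs examine small windows. From Martinsson \cite{Ma} we take the idea of disposing of atypical competitors by counting, and our converse is a counting argument like his. Our subsampling is a form of Maurey's empirical method \cite{Pi}, and property (T7) below is of the kind studied for matrix rigidity in \cite{DGW}.

\S\ref{sec:prelim} recalls the generic theorem and fixes notation, \S\ref{sec:main} states the results, and \S\ref{sec:proofs} proves them. Appendix \ref{app:tools} collects elementary tools, and Appendix \ref{app:typical} verifies the properties of random matrices that the proofs use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generic Recovery}

Two $n\times n$ matrices $X,X'$ are \emph{equivalent} if $X'=\Pi_1X\Pi_2$ or $X'=\Pi_1X^\top\Pi_2$ for permutation matrices $\Pi_1,\Pi_2$. Equivalent matrices have the same rank and the same entries.

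\begin{dfn}[recoverable matrix]
A matrix $X$ of rank $r$ is recoverable if, for every permutation $\pi$ of its entries, either $\rank\pi(X)>r$ or $\pi(X)$ is equivalent to $X$.
\end{dfn}

\noindent For square matrices, the starting point of this paper reads as follows. We do not use it in the proofs.

\begin{thmA}[\cite{Ts}]\label{thm:generic}
For $r<n$, a generic real $n\times n$ matrix of rank $r$ is recoverable.
\end{thmA}

\subsection{Histograms}

Let $\F=\F_q$, and let $\M_r$ be the set of $n\times n$ matrices over $\F$ of rank exactly $r$. A \emph{line} is a row or a column. A \emph{rectangle} is a set of positions $R=A\times B$; its \emph{sides} are $|A|$ and $|B|$. For a set $R$ of positions, the \emph{histogram} $h(X_R)\in\mathbb{R}^{\F}$ counts the occurrences of each value in $X$ on $R$, and
$$\hc(X_R)=h(X_R)-\tfrac{|R|}{q}\mathbf{1}$$
is its centered version. Knowing a permutation of $X$ amounts to knowing $h(X)$. For $g\in\mathbb{R}^{\F}$ we put $g(X_R)=\sum_{e\in R}g(X_e)=\ip{g}{h(X_R)}$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. The parameters $r$ and $q$ may depend on $n$, and \emph{with high probability} means with probability tending to $1$ as $n\to\infty$.

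\section{Recovery From Permutations}\label{sec:main}

\subsection{Uniqueness}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that the following hold for $r\ge2$ and $X$ uniformly distributed in $\M_r$.
\begin{enumerate}
\item If $r\le n/(\log n)^{C_0}$ and $q\ge rn(\log n)^{C_0}$, then $X$ is recoverable with high probability.
\item For each $\varepsilon>0$ there is $c>0$ such that, if $r\le cn$ and $q\ge(rn)^{1+\varepsilon}$, then $X$ is recoverable with high probability.
\item If $r\le n/2$ and $q\le rn/4$, then every procedure with input $h(X)$ finds the equivalence class of $X$ with probability $o(1)$.
\end{enumerate}
\end{thm}

For example, at fixed rank an alphabet of size $n\,\mathrm{polylog}(n)$ suffices. The whole observation is then a list of $n\,\mathrm{polylog}(n)$ counts, all close to their common mean. The matrix is encoded in their fluctuations.

\subsection{Stability}

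Let $d(X,X')$ be the least $s$ such that some matrix equivalent to $X'$ agrees with $X$ outside $s$ rows and $s$ columns. Thus $0\le d\le n$, and $d=0$ exactly for equivalent matrices. Uniqueness will follow from a quantitative statement.

\begin{thm}\label{thm:distance}
Under the hypotheses of part 1) or 2) of Theorem \ref{thm:main}, there is a union of equivalence classes $\T\subset\M_r$, with $|\T|=(1-o(1))|\M_r|$, such that
$$\|h(X)-h(X')\|^2\ \ge\ 10^{-3}\,n\,d(X,X')\qquad\text{for all } X,X'\in\T.$$
\end{thm}

As a consequence, the entries may also be deleted and corrupted.

\begin{thm}\label{thm:noise}
Assume the hypotheses of part 1) of Theorem \ref{thm:main}. Suppose each entry of $X$ is independently retained with probability $p$, and each retained entry is independently replaced by a uniform symbol with probability $\delta$. If $p,\delta$ are known and
$$p(1-\delta)^2\ \ge\ \Big(\frac rn+\frac{rn}{q}\Big)(\log q)^6,$$
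then the class of $X$ can be recovered exactly, with high probability, from the multiset of received symbols.
\end{thm}

For $q$ polynomial in $n$, one may thus lose $99\%$ of the entries and corrupt $99\%$ of the rest. If moreover $q\ge n^2$ and $\delta=0$, about $rn\,\mathrm{polylog}(n)$ unordered entries suffice.

\subsection{Real Matrices}

Reduction modulo a prime gives an effective form of Theorem \ref{thm:generic}.

\begin{thm}\label{thm:real}
There is an absolute $c>0$ with the following property. Let $2\le r\le cn$, let $q\ge n^5$ be prime, and let $U,V$ be $n\times r$ matrices with independent uniform entries in $\{0,\dots,q-1\}$. With high probability, the real matrix $UV^\top$ has rank $r$ and is recoverable.
\end{thm}

\begin{remark}
The results concern identifiability, and our decoders are exhaustive searches. We treat square matrices only, and the ranks $r=1$ and $r>cn$ are not covered. The proof gives $C_0=2001$, which we have not tried to reduce.
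\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Typical Matrices}

Both positive parts of Theorem \ref{thm:main} are handled with one integer parameter $K$. Put $L=\log q$, $\theta=q^{-1/K}$ and $C=2000$. Except in the proof of the converse, we assume that $n$ is large and
\begin{equation}\label{eq:H}
K_0\le K\le\log n,\qquad 2\le r\le n/K^{C},\qquad rn/q\le\theta L^{-C},
\end{equation}
where $K_0$ is a sufficiently large absolute constant. In particular $K\le L$ and $2n/q\le\theta\le1/e$.

For part 1) take $K=\lfloor\log n\rfloor$ and $C_0=C+1$. Then \eqref{eq:H} holds when $q=rn(\log n)^{C_0}$, and it persists for larger $q$ because $q^{1-1/K}(\log q)^{-C}$ is increasing. For part 2) take a constant $K\ge K_0$ with $(1+\varepsilon)(1-1/K)>1$, and $c=K^{-C}$. We set
$$\gamma=L^{-102},\quad k_*=K^{100}(r+\lceil\log n\rceil),\quad s_0=\lceil rL^{101}\rceil,\quad G=3K\max\{K^2,\,6\theta^{-1/2}n^2/q\}.$$
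Note that $k_*\le n$, that $k_*\le rL^{101}\le s_0$, and that $K^4k_*^2/q\le K^{-11}$.

\begin{dfn}[test]
A test of order $k\in[n]$ is a function $g=\hc(Y)$, where $Y$ is a $k\times k$ matrix of rank at most $r$. We put $N(g)=r\|g\|_\infty+\gamma\|g\|$.
\end{dfn}

\noindent There are at most $q^{2rk}$ tests of order $k$, and each has sum zero.

\begin{dfn}[twins]
Let $W$ be a list of pairs $(x_a,x_a')$ of vectors of $\F^r$. Write $y\sim_W y'$ if, as $a$ ranges over the indices with $\ip{x_a}{y}=\ip{x_a'}{y'}$, both the $x_a$ and the $x_a'$ span $\F^r$. Two vectors $y_1,y_2$ are $W$-twins if $y_1\sim_Wy'$ and $y_2\sim_Wy'$ for some $y'$.
\end{dfn}

In a factorization $X_{ij}=\ip{u_i}{v_j}$ with $u_i,v_j\in\F^r$, each of the $2n$ lines $\ell$ carries a vector, which we also denote by $z_\ell$.

\begin{dfn}[typical matrix]
A matrix $X\in\M_r$ is typical if it has a factorization with the following properties, and with the same properties after exchanging rows and columns.
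\begin{itemize}
\item[(T1)] The $2n$ vectors are non-zero and distinct, and any $2Kr$ of them span $\F^r$. If $r\ge3$, any $2\lfloor(r+1)/4\rfloor$ of them are independent.
\item[(T2)] No value occurs more than $3K$ times on a line, or more than $G$ times in $X$.
\item[(T3)] Let $z\ne0$, and let $S$ be a set of at most $2s_0$ lines containing no row with vector $z$. At most $n/K^{16}$ columns $j\notin S$ are such that $\ip{z}{v_j}$ occurs on a line of $S$.
\item[(T4)] Let $g$ be a test of order $k$, let $s\ge k$, and let $B$ be a set of at most $s$ columns. At most $20000Kk$ rows $i$ satisfy $|\sum_{j\in B}g(X_{ij})|>(s/k)N(g)$.
\item[(T5)] Let $g$ be a test of order $k$ and $A$ a set of at most $2k$ rows. Put $Z_j=\sum_{i\in A}g(X_{ij})$ and $\tau=4N(g)$. Then $|\sum_{j:\,|Z_j|\le\tau}Z_j|\le24Lk\tau$.
\item[(T6)] For every list $W$ of length at most $K^9k_*$, at most $n/K^{18}$ lines have a vector that is a $W$-twin of the vector of another line.
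\item[(T7)] Let $B$ be a set of at least $n/2$ columns and $1\le c\le r$. No $c$-dimensional subspace of the row space of $X_{[n]\times B}$ lies in the span of $2c$ vectors that each have at most $n/20$ non-zero coordinates.
\end{itemize}
\end{dfn}

\begin{lem}\label{lem:typical}
Independent uniform vectors $u_i,v_j$ satisfy (T1)--(T7) with high probability.
\end{lem}

\noindent The proof is in Appendix \ref{app:typical}. Conditioned on both factors having rank $r$, their product is uniform in $\M_r$. Hence the set $\T$ of typical matrices has size $(1-o(1))|\M_r|$. It is a union of equivalence classes.

\subsection{The Correlation of Two Histograms}

An \emph{$s$-strip} is a rectangle with one side at most $s$ and the other at least $n-s$. Every rectangle is an $n$-strip. The first lemma says that a test of order $k$ sees only about $k$ lines of a typical matrix.

\begin{lem}\label{lem:local}
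Let $X$ be typical, $g$ a test of order $k$, and $R,Q$ rectangles, the sides of $Q$ being at most $k$. In each of the following cases there is a rectangle $R_1$ with sides at most $K^2k$ such that $R\cap Q\subset R_1\subset R$ and
$$|g(X_R)-g(X_{R_1})|\le
\begin{cases}
(2s^2/k)\,N(g)&\text{if the sides of $R$ are at most $s$, where $s\ge k$,}\\
108Lk\,N(g)&\text{if $R$ is a $2k$-strip.}
\end{cases}$$
\end{lem}
\begin{proof}
Write $R=A\times B$. In the first case keep only those rows of $R$ that meet $Q$ or are counted in (T4). Then do the same with the columns of the remaining rectangle. At most $2s$ lines are discarded, and each contributes at most $(s/k)N(g)$ in absolute value.

In the second case we may assume $|A|\le2k$ and $|B|\ge n-2k$. In the notation of (T5), the set $H=\{j:|Z_j|>\tau\}$ has at most $20000Kk$ elements, by (T4) with $s=4k$. Keep the columns of $R$ that lie in $H$ or meet $Q$. The discarded columns are those outside $H$, with at most $3k$ exceptions. By (T5) their total contribution is at most $24Lk\tau+3k\tau\le108LkN(g)$ in absolute value.
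\end{proof}

\begin{lem}\label{lem:sample}
Let $X'$ be typical, let $R'=A'\times B'$ with $|B'|\ge n/2$, and put $\rho=\|\hc(X'_{R'})\|^2/|R'|$. Let $Q$ be a uniformly random $k\times k$ subrectangle of $R'$ and $g=\hc(X'_Q)$. Then
$$\E N(g)/k\le rK^4/k+\gamma(4K+\sqrt\rho).$$
If $k=k_*$, then with probability at least $1-q^{-10}$ no value occurs more than $K^4$ times in $X'_Q$.
\end{lem}
\begin{proof}
Put $w=\lceil K^2+\gamma k/r\rceil$. We claim that, with probability at least $1-q^{-10}$, no value occurs more than $3Kw$ times in $X'_Q$. This is clear if $G=3K^3$. Otherwise $\mu:=k^2G/|R'|\le2kG/n$ satisfies $e\mu/w\le\theta^{1/2}$, by \eqref{eq:H}. If a value occurs more than $3Kw$ times, then by (T2) and Lemma \ref{lem:graphs} it occupies $w$ positions of $Q$ in distinct rows and columns. The probability of this, over all values, is at most $q\mu^w/w!\le q\theta^{w/2}\le q^{1-K/2}$. The claim follows. It implies the last assertion, since $\gamma k_*/r\le1$, and it gives $\E\|g\|_\infty\le K^4+3K\gamma k/r$.

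Next, $\|h(X'_Q)\|^2$ counts ordered pairs of positions of $Q$ with equal values. At most $6K|R'|$ such pairs in $R'$ share a line, and each lies in $Q$ with probability at most $k^2/|R'|$. Any other pair lies in $Q$ with probability at most $k^4/|R'|^2$. Subtracting $k^4/q$, we get $\E\|g\|^2\le6Kk^2+k^4\rho/|R'|\le k^2(6K+\rho)$.
\end{proof}

A \emph{hit} between two matrices is a pair $(e,e')$ of positions, one in each, that carry the same value. Suppose we are given a relation between the lines of the first matrix and those of the second. A hit is \emph{aligned} for this relation if the two lines through $e$ can be paired with the two lines through $e'$, in one of the two possible ways, so that both pairs are related.

\begin{lem}\label{lem:structure}
Let $X$ be typical, $k=k_*$, and $R$ a rectangle with sides at most $K^2k$. Let $Y$ be a $k\times k$ matrix of rank at most $r$ in which no value occurs more than $K^4$ times. Call a line $\ell$ of $R$ and a line $\ell'$ of $Y$ \emph{close} if at least $k/K^4$ hits between $X_R$ and $Y$ have $e\in\ell$ and $e'\in\ell'$. Then all but $4k^2/K$ of the hits are aligned for closeness.
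\end{lem}
\begin{proof}
There are at most $K^8k^2$ hits in all. Put $T=K^{30}$ and $\kappa=k/T$. For any $\kappa\times\kappa$ submatrix $Y'$ of $Y$, the test $g=\hc(Y')$ has $N(g)\le rK^4+\gamma K^2\kappa$. By Lemma \ref{lem:local} there is a rectangle $R(Y')\subset R$, with sides at most $K^2\kappa$, such that the number of hits with $e'\in Y'$ and $e\notin R(Y')$ is at most
\begin{equation}\label{eq:outside}
2K^4T^2\kappa N(g)+K^4k^2\kappa^2/q\ \le\ \kappa^2/K.
\end{equation}

Call a hit \emph{loose at $\ell$} if $e\in\ell$ and $\ell$ is close to neither line through $e'$. If a hit is not aligned, then it is loose at one of the lines through $e$, or both lines through $e$ are close to one line through $e'$.

We first count hits of the second kind. Let $f(\ell')$ be the number of lines close to $\ell'$. By \eqref{eq:outside}, each $Y'$ takes part in at most $2K^8\kappa^2$ hits. A line $\ell'$ is covered by $T$ such submatrices, so $f(\ell')\le2K^{12}k/T$. Each hit involves four pairs of lines, so $\sum f(\ell')\le4K^{12}k$. Hence there are at most $K^4\sum f(\ell')^2\le8k^2/K^2$ hits of the second kind.

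Now let $m_\ell\le K^6k$ be the number of hits loose at $\ell$, and write $\sum m_\ell=xk^2$. Choose $Y'$ uniformly at random, and let $Z_\ell$ count those of these hits that have $e'\in Y'$. Then $\E Z_\ell=m_\ell/T^2$. For a hit $(e,e')$ loose at $\ell$, at most $3K$ hits on $\ell$ use the position $e'$, and at most $2k/K^4$ use a position on a line through $e'$. Therefore
$$\E Z_\ell^2\le\frac{m_\ell}{T^2}\Big(3K+\frac{2k}{K^4T}+\frac{m_\ell}{T^2}\Big)\le\frac{m_\ell}{T^2}\cdot\frac{3\kappa}{K^4}.$$
The rectangle $R(Y')$ has at most $2K^2\kappa$ lines. By \eqref{eq:outside} and Cauchy--Schwarz,
$$\sum_\ell Z_\ell\le\frac{2\kappa^2}{K}+\Big(2K^2\kappa\sum_\ell Z_\ell^2\Big)^{1/2}.$$
Taking expectations gives $x\le2/K+\sqrt{6x}/K$, whence $x\le3/K$.
\end{proof}

We now remove the dependence on the scale. Fix typical matrices $X,X'$ and a rectangle $R'$. A line $\ell$ of $X$ and a line $\ell'$ of the submatrix $X'_{R'}$ are \emph{friends} if at least $|\ell'|/K^7$ distinct values occur on both. Let $\al(R')$ be the number of hits between $X$ and $X'_{R'}$ that are aligned for friendship.

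\begin{prp}\label{prp:correlation}
Let $X,X'$ be typical. Suppose that either $s=n$ and $R'=[n]\times[n]$, or $s_0\le s\le n/2$ and $R'=A'\times B'$ with $|A'|=s$, $|B'|\ge n-s$. Put $f=\hc(X'_{R'})$. For every $s$-strip $R$,
\begin{align}
f(X_R)&\le\al(R')+5|R'|/K,\label{eq:upper}\\
f(X'_R)&\ge|R\cap R'|-|R'|/K.\label{eq:lower}
\end{align}
\end{prp}
\begin{proof}
Let $k_j=2^{J-j}k_*$ for $0\le j\le J$, where $J$ is chosen so that $k_0\le s<2k_0$. Choose rectangles $R'\supset Q_0\supset\dots\supset Q_J$, where $Q_j$ is a uniformly random $k_j\times k_j$ subrectangle of its predecessor. Put $g_j=\hc(X'_{Q_j})$. Starting from $R_{-1}=R$, let $R_j$ be given by Lemma \ref{lem:local} applied to $g_j$, $R_{j-1}$ and $Q_j$. For $j=0$ we use the first case of that lemma if $s=n$, and the second case otherwise. Note that $R_J\supset R\cap Q_J$.

We have $\E g_0/k_0^2=f/|R'|$. The sequence $g_j/k_j^2$ is a martingale, and $R_{j-1}$ is determined by $Q_0,\dots,Q_{j-1}$. So the expectation of $g_j(X_{R_j})/k_j^2$ changes only through the errors in Lemma \ref{lem:local}:
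$$\Big|\frac{f(X_R)}{|R'|}-\frac{\E g_J(X_{R_J})}{k_*^2}\Big|\le8K^4\sum_{j=0}^J\frac{\E N(g_j)}{k_j}+\mathbf{1}_{s<n}\cdot108L\,\frac{\E N(g_0)}{k_0}.$$
Insert Lemma \ref{lem:sample}, using $J+1\le2L$ and, when $s<n$, $k_0>s_0/2$. The right side is at most
$$16K^{-92}+216L^{-96}+(16L^5+108L)\gamma(4K+\sqrt\rho).$$
Let $H$ be the number of hits between $X_{R_J}$ and $X'_{Q_J}$. Then $g_J(X_{R_J})=H-|R_J|k_*^2/q$, and $|R_J|/q\le K^{-11}$. We conclude that
\begin{equation}\label{eq:hits}
\big|f(X_R)/|R'|-\E H/k_*^2\big|\le K^{-10}(1+\sqrt\rho).
\end{equation}

By the last assertion of Lemma \ref{lem:sample}, $\E H\le(K^8+1)k_*^2$. Taking $X=X'$ and $R=R'$ in \eqref{eq:hits} gives $\rho\le K^8+1+K^{-10}(1+\sqrt\rho)$. Hence $\rho\le4K^8$, and the right side of \eqref{eq:hits} is at most $K^{-5}$ for all $X$ and $R$. If $X=X'$, then $H\ge|R\cap Q_J|$, whose expectation is $k_*^2|R\cap R'|/|R'|$. This proves \eqref{eq:lower}.

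Suppose that a line $\ell$ of $X$ and a line $\ell'$ of $X'_{R'}$ are not friends. By (T2), at most a fraction $3K^{-6}$ of the positions of $\ell'$ carry a value occurring on $\ell$. For their traces on $R_J$ and $Q_J$ to be close, at least $w=\lceil k_*/(3K^5)\rceil$ such positions must lie in $Q_J$. This has probability at most $\binom{k_*}{w}(3K^{-6})^w\le(9e/K)^w\le n^{-20}$. So, outside an event of probability $O(n^{-10})$, Lemma \ref{lem:structure} applies to $Y=X'_{Q_J}$ and all close pairs come from friends. Since $H\le n^4$ always,
$$\E H\le k_*^2\al(R')/|R'|+4k_*^2/K+O(n^{-6}).$$
With \eqref{eq:hits} this proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:distance}}

Let $X,X'$ be typical, and put $\Delta=h(X')-h(X)$ and $\delta_0=10^{-3}$. Since $d(X,X')\le n$, we may assume $\|\Delta\|^2<\delta_0n^2$. We may also replace $X'$ by an equivalent matrix at any time.

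\begin{lem}\label{lem:most}
Some matrix equivalent to $X'$ agrees with $X$ in at least $(1-2\delta_0)n^2$ positions.
\end{lem}
\begin{proof}
Take $R=R'=[n]\times[n]$. By \eqref{eq:lower}, both $\|\hc(X)\|^2$ and $\|\hc(X')\|^2$ are at least $(1-1/K)n^2$. So $\ip{\hc(X)}{\hc(X')}\ge(1-1/K-\delta_0/2)n^2$, and \eqref{eq:upper} gives $\al(R')\ge(1-6/K-\delta_0/2)n^2$.

By (T3), two distinct lines of a typical matrix share at most $n/K^{16}+1$ values. A line with $K^8$ friends would therefore contain at least $Kn-\frac12K^{16}(n/K^{16}+1)>n$ distinct values. Thus every line of either matrix has fewer than $K^8$ friends.

Form a graph $\Gamma$ whose vertices are the pairs $(\ell,\ell')$ of friends; there are at most $2nK^8$ of them. Join $(\ell_1,\ell_1')$ to $(\ell_2,\ell_2')$ if $\ell_1$ crosses $\ell_2$, $\ell_1'$ crosses $\ell_2'$, and the entries at the two crossings are equal. That equality reads $\ip{z_{\ell_1}}{z_{\ell_2}}=\ip{z'_{\ell_1'}}{z'_{\ell_2'}}$, where $z,z'$ are typical factorizations of $X,X'$. The graph has at least $\al(R')$ edges. Call a vertex \emph{strong} if its degree is at least $n/K^9$. At most $2n^2/K$ edges meet a vertex that is not strong.

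By Lemma \ref{lem:graphs}, a strong vertex has at least $n/K^{17}$ neighbors with distinct first coordinates and distinct second coordinates. Select each vertex independently with probability $k_*/n$. By the Chernoff and Markov inequalities, some outcome selects at most $K^9k_*$ vertices in all, and at least $2Kr$ of these neighbors for every strong vertex. Let $W$ list the pairs $(z_\ell,z'_{\ell'})$ of the selected vertices. By (T1), $z_\ell\sim_Wz'_{\ell'}$ for every strong vertex $(\ell,\ell')$.

Hence, if two strong vertices share $\ell'$, their lines in $X$ are among those counted in (T6). The same holds with $X$ and $X'$ exchanged and the pairs of $W$ reversed. Delete the vertices that are not strong, and those containing one of these at most $2n/K^{18}$ lines. The second deletion removes at most $(2n/K^{18})K^8\cdot2nK^8=4n^2/K^2$ edges. The remaining vertices form a partial bijection between the lines of $X$ and those of $X'$, and they span at least $(1-\delta_0)n^2$ edges.

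Let $\alpha_1,\beta_1,\alpha_2,\beta_2$ count the remaining vertices of types (row, row), (column, column), (row, column), (column, row). Edges join the first two types or the last two. Put $x_i=\sqrt{\alpha_i\beta_i}/n$. After transposing $X'$ if necessary, $x_1\ge x_2$. We have $x_1^2+x_2^2\ge1-\delta_0$, and $x_1+x_2\le1$ by Cauchy--Schwarz. So $x_1\ge1-\delta_0$ and $x_2\le\delta_0$, and at least $(1-2\delta_0)n^2$ edges join the first two types. Extend the bijection on these types to a permutation of the rows and a permutation of the columns.
\end{proof}

\begin{lem}\label{lem:block}
Some matrix equivalent to $X'$ agrees with $X$ on a rectangle $A\times B$ whose sides are at least $24n/25$.
\end{lem}
\begin{proof}
Arrange $X'$ as in Lemma \ref{lem:most}. Let $A$ and $B$ consist of the rows and columns in which $X$ and $X'$ differ at most $n/20$ times. Each omits at most $40\delta_0n=n/25$ lines. Put $X_0=X_{A\times B}$ and $D=(X-X')_{A\times B}$, and let $b=\rank D$. By (T1), $X_0$ has rank $r$.

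Let $c_1$ and $c_2$ be the dimensions of the intersections of the column spaces and of the row spaces of $X_0$ and $D$. Concatenating rank factorizations writes $X_0-D$ as a product with inner dimension $r+b$, whose factors have ranks $r+b-c_1$ and $r+b-c_2$. Sylvester's inequality gives $r\ge\rank(X_0-D)\ge r+b-c_1-c_2$. If $b>0$, we may assume by symmetry that $c_2\ge b/2$. The row space of $D$ is spanned by $b\le2c_2$ rows with at most $n/20$ non-zero entries each. This contradicts (T7), so $D=0$.
\end{proof}

The common block has rank $r$. After a change of basis we can therefore write $X'_{ij}=\ip{u_i'}{v_j'}$, with $u_i'=u_i$ for $i\in A$ and $v_j'=v_j$ for $j\in B$. The $u_i'$ are non-zero and distinct, and so are the $v_j'$. If $u_i'=u_{i_1}$ for some $i\notin A$, then $i_1\notin A$; we move row $i$ of $X'$ to position $i_1$ and add $i_1$ to $A$. We treat columns likewise, and repeat as long as possible. In the end no $u_i'$ with $i\notin A$ is a row vector of $X$, and similarly for columns.

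Transposing both matrices if necessary, we may assume $s:=|A^c|\ge|B^c|$. Then $d(X,X')\le s\le n/25$, so it suffices to show $\|\Delta\|^2\ge sn/10$. The matrices agree outside the disjoint rectangles $R'=A^c\times B$ and $R''=[n]\times B^c$. Thus
\begin{equation}\label{eq:Delta}
\Delta=h(X'_{R'})+h(X'_{R''})-h(X_{R'})-h(X_{R''}).
\end{equation}

Suppose first that $s<s_0$. Apply (T3) to $z=u_i'$, for each $i\in A^c$, with $S$ the set of lines indexed by $A^c$ and $B^c$. We find at least $s(n-s-n/K^{16})\ge sn/2$ positions of $R'$ at which $X'$ has a value absent from $X_{R'\cup R''}$. On these values $\Delta$ is a positive integer, and its sum over them is at least $sn/2$. Hence $\|\Delta\|^2\ge sn/2$.

Suppose now that $s\ge s_0$. By (T3), a row of $X'_{R'}$ shares at most $n/K^{16}+1$ values with any line of $X$. It therefore has no friend, and $\al(R')=0$. Both $R'$ and $R''$ are $s$-strips. With $f=\hc(X'_{R'})$, Proposition \ref{prp:correlation} and \eqref{eq:Delta} give
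$$\|f\|^2\ge(1-1/K)|R'|,\qquad\ip{\Delta}{f}\ge\|f\|^2-11|R'|/K\ge\tfrac12\|f\|^2.$$
So $\|\Delta\|^2\ge\frac14\|f\|^2\ge sn/10$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We use the bounds
\begin{equation}\label{eq:count}
|\M_r|\ge\tfrac14q^{r(2n-r)},\qquad\#\{X:\rank X<r\}\le4q^{(r-1)(2n-r+1)}.
\end{equation}
The first follows by choosing a column space and a surjection onto it. The second is in \cite[Lemma 1]{TBD}.

\subsubsection{Parts 1) and 2)}
Let $\mathcal{G}$ be the group of order $2(n!)^2$ that defines equivalence. By Theorem \ref{thm:distance}, distinct typical classes have distinct histograms. A typical class that is not recoverable thus shares its histogram with a non-typical class of rank at most $r$, and this assignment is injective. A class with stabilizer of order $m$ has $|\mathcal{G}|/m$ elements. Hence the number of typical matrices that are not recoverable is at most
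$$|\mathcal{G}|\cdot\#\{X:\rank X<r\}+|\M_r\setminus\T|+\sum_{1\ne\sigma\in\mathcal{G}}\#\{X\in\M_r:\sigma X=X\}.$$
By \eqref{eq:count}, the first term is at most $32q^{2r}(n/q)^{2n}|\M_r|\le32q^{2r-2n/K}|\M_r|=o(|\M_r|)$. The second is $o(|\M_r|)$ by Lemma \ref{lem:typical}.

For the third, take independent uniform vectors $z_\ell$ and view $\sigma$ as a permutation of the $2n$ lines. At most $(2n)^w$ elements $\sigma$ move exactly $w$ lines. If $X$ has rank $r$ and $\sigma X=X$, there is $P\in GL_r(\F)$ with $z_{\sigma\ell}=Pz_\ell$ for rows $\ell$, and $z_{\sigma\ell}=P^{-\top}z_\ell$ for columns $\ell$. For fixed $\sigma$ and $P$ this has probability at most $q^{-rw/2}$, because one vector determines all the others in its cycle. We sum over three cases.
\begin{itemize}
\item The terms with $P=I$ contribute at most $\sum_{w\ge2}(2n/q)^w=o(1)$.
\item The terms with $w\ge n$ contribute at most $\sum_{w\ge n}q^{r^2}(2n/q)^{rw/2}\le\sum_{w\ge n}q^{r^2-rw/(2K)}=o(1)$.
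\item If $w<n$ and $P\ne I$, the vectors of the fixed rows lie in a hyperplane, and so do those of the fixed columns. These terms contribute at most $\sum_{w<n}(2n)^wq^{2r-(2n-w)}\le nq^{2r-n/K}=o(1)$.
\end{itemize}
So the third term is also $o(|\M_r|)$.

\subsubsection{Part 3)}
A procedure succeeds with probability at most $H\beta$, where $H=\binom{n^2+q-1}{q-1}$ is the number of histograms and $\beta$ is the largest probability of a class. By \eqref{eq:count}, $\beta\le8n^{2n}q^{-3rn/2}$. Put $M=q^r\ge4$.

If $q\ge n^{0.9}$, then $\log H\le q(1.1\log n+2)\le0.28\,rn\log n$, while $\log\beta\le3-0.35\,rn\log n$. If $q<n^{0.9}$ and $M\ge n^{1.5}$, then $\log H\le3n^{0.9}\log n$, while $\log\beta\le3-\frac14n\log n$. In both cases $H\beta\to0$.

Finally let $M<n^{1.5}$. Let $\nu$ be the largest probability that $n$ independent uniform vectors of $\F^r$ form a given multiset. Their counts are independent Poisson variables of mean $\mu=n/M$, conditioned on an event of probability at least $1/(e\sqrt n)$. No Poisson probability exceeds $\min\{e^{-\min(\mu,1)},\mu^{-1/2}\}$. Hence
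$$\nu\le e\sqrt n\,\min\{e^{-\min(n,M)},(M/n)^{M/2}\}.$$
A class determines the two multisets of factor vectors up to $GL_r(\F)$ and an exchange. Both factors have rank $r$ with probability at least $1/16$. So $\beta\le32M^r\nu^2$. Also $r\le\log_2M$ and $H\le(2n^2)^{\sqrt M-1}$. If $M\ge n^{0.1}$, then $\min(n,M)\ge M^{2/3}$, which dominates $\log(nHM^r)$. If $M<n^{0.1}$, we use $M^r\le4^M$ and $2\sqrt M-1\le\frac34M$ to get $H\beta\le32e^2(8n^{-0.15})^M$. Again $H\beta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}

Here $K=\lfloor\log n\rfloor$. We have $\theta^{-1/2}\le e^2$ if $q\le n^3$, and $\theta^{-1/2}n^2/q\le1$ otherwise. So $G\le L^4(1+n^2/q)$.

Let $y$ be the received histogram and $\alpha=p(1-\delta)$. Then $\E y-\alpha h(X)$ is a constant vector. Output a typical $X'$ minimizing $\|y-\alpha h(X')\|$. Fix typical $X,X'$ with $d(X,X')=s\ge1$, and put $\Delta=h(X)-h(X')$. For $X'$ to do at least as well as $X$, we need $\ip{y-\E y}{\Delta}\le-\alpha\|\Delta\|^2/2$. By (T2), the left side is a sum of independent centered terms bounded by $2G$, with total variance at most $pG\|\Delta\|^2$. By Bernstein's inequality and Theorem \ref{thm:distance}, the probability is at most
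$$\exp\Big(-\frac{p(1-\delta)^2\|\Delta\|^2}{11G}\Big)\le\exp\Big(-\frac{rsL^2}{11000}\Big)\le q^{-5rs}.$$

At most $q^{4rs}$ classes in $\M_r$ have distance $s$ from $X$. This is clear for $s>n/2$. For $s\le n/2$ the common block has rank $r$, so the class is specified by $2s$ lines and their new vectors, in at most $n^{2s}q^{2rs}$ ways. The failure probability is thus at most $\sum_{s\ge1}q^{-rs}+o(1)=o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:real}}

Let $X=UV^\top$. By part 2) of Theorem \ref{thm:main} with $\varepsilon=1$, its reduction modulo $q$ has rank $r$ and is recoverable with high probability. Two given entries are congruent with probability at most $2/q$, so with high probability all entries are distinct modulo $q$. If $\pi(X)$ has real rank at most $r$, its reduction also has rank at most $r$. Hence $\pi(X)\equiv\sigma X\pmod q$ for some $\sigma\in\mathcal{G}$. As the residues are distinct, $\pi(X)=\sigma X$. \qed

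\appendices

\section{Elementary Tools}\label{app:tools}

\begin{lem}\label{lem:graphs}
1) A bipartite graph with $m$ edges and maximum degree at most $D$ has a matching with at least $m/D$ edges. 2) A directed graph with out-degrees at most $1$ has a set containing at least a third of the vertices and spanning no edges other than loops.
\end{lem}
\begin{proof}
The first part follows from K\"onig's edge-coloring theorem. In the second, after removing loops every subgraph has a vertex of degree at most $2$, so the graph is $3$-colorable.
\end{proof}

\begin{lem}\label{lem:PZ}
Let $Z=\sum_j\xi_jx_j$, with independent Bernoulli variables $\xi_j$ and real numbers $x_j$. If $|\E Z|\ge\max_j|x_j|$, then $|Z|\ge|\E Z|/2$ with probability at least $3/32$.
\end{lem}
\begin{proof}
Let $\mu$ and $v$ be the mean and variance. The third central moment is at most $|\mu|v$ in absolute value, and the fourth is at most $3v^2+\mu^2v$. So $\E Z^4\le\mu^4+11\mu^2v+3v^2\le6(\E Z^2)^2$. The Paley--Zygmund inequality gives $\Pr(Z^2\ge\frac14\E Z^2)\ge\frac{9}{16}\cdot\frac16$.
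\end{proof}

\begin{lem}\label{lem:majorant}
For even $t\ge2$ and real $x$, we have $\exp(x\mathbf{1}_{|x|\le t})\le1+x+\sum_{i=2,4,\dots,t}(4x)^i/i!$.
\end{lem}
\begin{proof}
If $|x|>t$, the right side is at least $1+x+8x^2\ge1$. If $|x|\le t$, use $e^x\le1+x+2(\cosh x-1)$. The terms of degree at least $t$ in $\cosh x$ sum to at most $e^{|x|}x^t/t!\le e^tx^t/t!$, and $2e^i\le4^i$ for $i\ge2$.
\end{proof}

\section{Proof of Lemma \ref{lem:typical}}\label{app:typical}

By symmetry we treat one orientation of each property. Put $t=2$ if $r=2$, and $t=2\lfloor(r+1)/4\rfloor$ otherwise. Then $r/3\le t\le r$ and $2\lceil r/32\rceil\le t$. All union bounds below use \eqref{eq:H}.

\smallskip\noindent\emph{(T1).} A zero or repeated vector occurs with probability at most $4n^2/q^r=o(1)$. Some hyperplane contains $2Kr$ vectors with probability at most $q^r(2n/q)^{2Kr}\le q^{-r}$. For $r\ge3$, some $t$ vectors are dependent with probability at most $\sum_{w\le t}(2n)^wq^{w-1-r}\le\sum_{w\ge1}(2n/q)^w=o(1)$.

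\smallskip\noindent\emph{(T2).} A line with non-zero vector has independent uniform entries. So the first bound fails with probability at most $2nq(n/q)^{3K}+o(1)=o(1)$. If the first holds and the second fails, then by Lemma \ref{lem:graphs} some value occupies $w=\lceil G/(3K)\rceil$ positions in distinct rows and columns. Such entries are independent, and each takes a given value with probability at most $2/q$. The probability is at most $q(2en^2/(qw))^w\le q\theta^{w/2}\le q^{1-K/2}$.

\smallskip\noindent\emph{(T3).} Fix $z$ and $S$, and condition on the row vectors. Suppose the property fails. For each offending column $j$ choose a witness: a position on a line of $S$ with value $\ip{z}{v_j}$. By Lemma \ref{lem:graphs} there is a set $J$ of $w=\lceil n/(3K^{16})\rceil$ offending columns such that the witness of each $j\in J$ lies in column $j$ or in a column outside $J$. Fix $J$ and the witnesses, and condition also on the $v_j$ with $j\notin J$. Each $j\in J$ then imposes one linear equation on $v_j$ alone. Its coefficient vector is $z$, or $z-u_i$ with row $i$ in $S$, and so it is non-zero. The probability of failure is thus at most
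$$\binom nw\Big(\frac{2s_0n}{q}\Big)^w\le\theta^w\le\exp\Big(-\frac{nL}{3K^{17}}\Big).$$
There are $q^r\le\exp(nL/K^{18})$ choices of $z$. There are also at most $\exp(nL/K^{18})$ choices of $S$. Indeed, if $L\ge2K^{18}$, use the bound $4^n$. Otherwise use $(2n+1)^{2s_0}\le\exp(8rL^{102})$, together with $L<2K^{18}$ and $r\le n/K^{2000}$. The union bound finishes the proof.

\smallskip For the next two properties, let $g\ne0$ be a test and $\sigma^2=\|g\|^2/q$. Fix vectors $v_j$ satisfying (T1), and let $u$ be uniform. The variables $g(\ip{u}{v_j})$ have mean $0$ and variance $\sigma^2$. For $r\ge3$ they are $t$-wise independent. For $r=2$, two of them are independent unless their vectors are parallel, and each parallel class has fewer than $4K$ members. A sum of $m$ of them then has variance at most $4Km\sigma^2$.

\smallskip\noindent\emph{(T4).} Condition on the column vectors, and put $w=\lceil r/32\rceil$. Fix a test $g\neq0$ of order $k$ and disjoint column sets $B_1,\dots,B_r$, each of size at most $32k/r$. Say that row $i$ is \emph{detected} if at least $w$ of the sums $Z_a=\sum_{j\in B_a}g(X_{ij})$ satisfy $|Z_a|\ge\gamma\|g\|/(2r)$. Since $2w\le t$, the expected product of any $w$ of the $Z_a^2$ is at most $(128Kk\sigma^2/r)^w$. By Markov's inequality, a row is detected with probability at most
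$$2^r\Big(\frac{512Krk}{\gamma^2q}\Big)^w\le\Big(\frac{2^{41}Krk}{\gamma^2q}\Big)^w\le\frac{k}{3n}\,\theta^w.$$
Rows are independent, so $608Kk$ of them are detected with probability at most $\theta^{608Kkw}\le q^{-19rk}$. There are at most $q^{2rk}$ tests and $(nr+1)^{32k}\le q^{16rk}$ families of sets. Summing over $k$, we see that with high probability fewer than $608Kk$ rows are detected, for every choice of $k$, $g$ and $B_1,\dots,B_r$.

Assume this event, and let $g,s,B$ be as in (T4). Assign the columns of $B$ independently to sets $B_1,\dots,B_r$, with probability $k/(rs)$ for each set, leaving the other columns unassigned. Then empty every set whose size exceeds $32k/r$; a given set is emptied with probability at most $1/32$. For a row counted in (T4), before the emptying we have $|\E Z_a|>\|g\|_\infty+\gamma\|g\|/r$. By Lemma \ref{lem:PZ}, afterwards $|Z_a|\ge\gamma\|g\|/(2r)$ with probability at least $3/32-1/32=1/16$. So with probability at least $1/32$ this holds for at least $r/32$ indices $a$, and the row is detected. Taking expectations, the number of such rows is at most $32\cdot608Kk<20000Kk$.

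\smallskip\noindent\emph{(T5).} Condition on the row vectors, and fix $g\ne0$ and $A$. The $Z_j$ are independent with mean zero. Put $\lambda=t/\tau$ and $\widehat Z_j=Z_j\mathbf{1}_{|Z_j|\le\tau}$, and note that $4\lambda\|g\|_\infty\le1$. By Lemma \ref{lem:majorant},
$$\E e^{\pm\lambda\widehat Z_j}\le1+\sum_{i=2,4,\dots,t}\E(4\lambda Z_j)^i/i!\le\exp(32K\lambda^2|A|\sigma^2).$$
For $r=2$ the last step is the variance bound. For $r\ge3$, the moments of $Z_j$ up to order $t$ equal those of a sum $Z^*$ of fully independent terms, and $\E\cosh(4\lambda Z^*)\le\exp(16\lambda^2|A|\sigma^2)$. Since $\lambda\le r/(4\gamma\|g\|)$, we have $32Kn\lambda^2|A|\sigma^2\le rk$. Hence
$$\Pr\Big(\Big|\sum_j\widehat Z_j\Big|>24Lk\tau\Big)\le2\exp(rk-24Lkt)\le2q^{-7rk}.$$
There are at most $q^{3rk}$ choices of $g$ and $A$. Summing over $k$ finishes the proof.

\smallskip\noindent\emph{(T6).} Fix $W$, of length at most $\omega=K^9k_*$. If $y\sim_Wy'$, then either vector is determined by the other and $r$ indices of $W$. So each vector has at most $\binom\omega r^2\le L^{222r}$ twins. Suppose the property fails. By Lemma \ref{lem:graphs} there are $w=\lceil n/(3K^{18})\rceil$ lines, each with a vector that is a twin of the vector of some line outside these $w$. Conditioning on the other lines, this has probability at most
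$$\binom{2n}{w}\big(2nL^{222r}q^{-r}\big)^w\le q^{-rw/4},$$
because $n\le q^{r/2}$. There are at most $2q^{2r\omega}$ lists, and $w\ge12\omega$.

\smallskip\noindent\emph{(T7).} Let $V_B$ be the matrix with rows $v_j$, $j\in B$. A failure gives $V_BP=SP'$, where $P$ is $r\times c$ of rank $c$, the matrix $S$ has $2c$ columns with at most $n/20$ non-zero entries each, and $P'$ is $2c\times c$. For fixed $B,P,S,P'$ this has probability $q^{-c|B|}\le q^{-cn/2}$. The number of choices is at most $2^nq^{rc}(2^nq^{n/20})^{2c}q^{2c^2}\le q^{cn/4}$. Summing over $c$ finishes the proof. \qed

\end{document}
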